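# The worst counterexamples to the classical central limit theorem among triplewise independent sequences built on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boglioni Beaulieu, Lafaye de Micheaux and Ouimet build triplewise independent random variables from any triangle-free graph whose vertices carry i.i.d. uniform labels in $\{1,\dots,\ell\}$. We ask which graphs make the central limit theorem fail the most. For fixed $\ell$, every limit law of the standardized mean is dominated by a mixture of limits of complete bipartite graphs. The domination holds for test functions with a convex second derivative and for the modulus of the characteristic function. For $\ell=2$ and a Bernoulli margin, the two known non-Gaussian examples give the extreme absolute moments of every order among limit laws. For $\ell\ge3$, the variance-gamma example is not the worst, and we find the exact exponential rate of the worst-case tail. The method also gives the best constant in the $L^p$–$L^2$ Khintchine inequality, $p\ge3$, for quadratic Rademacher chaos on graphs of clique number at most $\omega$. Balanced complete $\omega$-partite graphs are asymptotically extremal, except when $\omega=3$ and $p<4$.

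## 1 Introduction

The classical central limit theorem (CLT) can fail when mutual independence is weakened to $K$-tuplewise independence, whatever the value of $K$ [17]. To judge how serious the failure is, one needs explicit limits. Kantorovitz [11] obtained a product of two Gaussians from a triplewise independent array. Avanzi et al. [1] obtained chi-squared limits under pairwise independence.

Boglioni Beaulieu, Lafaye de Micheaux and Ouimet [5] gave a construction that accepts any triangle-free graph and a very general margin. They computed two non-Gaussian limits for the underlying Bernoulli variables. The graphs $K_{m,m}$ give a variance-gamma law, and the graphs $K_{2,m}$, with two labels, give a law with an atom of mass $1/2$. Raič [18] later removed the restriction on the margin, and Panda and Barman [15] studied the rate of convergence for $K_{m,m}$.

The statistic behind this construction is the number of monochromatic edges in a random colouring. For a graph with $n$ edges, it is asymptotically Gaussian exactly when there are $o(n^2)$ four-cycles [3]; see [4] for rates. For two labels, the general form of its limits follows from [2]. These results leave a natural question unanswered:

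*Are the two examples of [5] the worst that the construction can produce, or does another triangle-free graph take the sample mean further from the Gaussian?*

This is an extremal problem in the spirit of Mantel's theorem. For bipartite graphs one can condition on one side and use inequalities for independent sums. A triangle-free graph, however, may have arbitrarily large chromatic number. The spectral bounds of Nosal [14] and Nikiforov [13] control the exponential tail rate of the associated Gaussian quadratic forms. Sharp moment bounds of even order for quadratic chaos come from expanding the moments; see [20] for order four. Galatan [9] recently proved sharp comparisons in the opposite direction, showing that a Gaussian chaos has larger $L^p$ norms, $p>2$, than a normal variable of the same variance. We know of no earlier sharp upper bound at a general real order $p$ in terms of the clique number.

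In Section 2, we recall the construction and prove a symmetrization lemma. In Section 3, we show that complete bipartite graphs are asymptotically extremal for every fixed number of labels $\ell$ and every admissible margin.

In Section 4, we answer the question above. For $\ell=2$ and a Bernoulli margin, the variance-gamma law bounds all absolute moments of order $p\ge3$ at every sample size. Among limit laws, one of the two examples of [5] is extremal at each order $p>0$. For $\ell\ge3$, unbalanced complete bipartite graphs do worse than $K_{m,m}$, and the worst tails are governed by the critical temperature of the mean-field Potts model.

Finally, in Section 5, we allow triangles and obtain the sharp Khintchine constants, for $p\ge3$, for every clique number. All our results concern variables built on graphs, and not arbitrary triplewise independent sequences.

## 2 The construction and a symmetrization lemma

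Fix an integer $\ell\ge2$ and put $d=\ell-1$. Throughout, $Z,Z_1,Z_2,\dots$ are independent $N(0,1)$ variables, independent of everything else, and $\varphi_X$ is the characteristic function of $X$. The margin $F$ satisfies the following condition.

**Condition 1.** A variable $W\sim F$ has mean $\mu$ and variance $\sigma^2\in(0,\infty)$, and $\mathbb P(W\in A)=\ell^{-1}$ for some fixed Borel set $A$.

Let $G$ be a finite simple graph with $n\ge1$ edges. Give its vertices i.i.d. uniform labels $M_v\in\{1,\dots,\ell\}$, and put $D_{uv}=\mathbf 1\{M_u=M_v\}$ for each edge $uv$. Given the labels, draw the $X_{uv}$ independently: from the law of $W$ given $W\in A$ if $D_{uv}=1$, and from the law of $W$ given $W\notin A$ otherwise. Each $X_{uv}$ has law $F$, and these variables are triplewise independent when $G$ is triangle-free [5]. Set
$$
S_G=\frac{\sum X_{uv}-n\mu}{\sigma\sqrt n},\qquad
\xi_G=\frac{\sum(\ell D_{uv}-1)}{\sqrt{dn}},\qquad
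r=\frac{\sqrt d}{\ell\sigma}\big(\mathbb E[W\mid W\in A]-\mathbb E[W\mid W\notin A]\big).
$$
For the Bernoulli$(\ell^{-1})$ margin with $A=\{1\}$, we have $S_G=\xi_G$ and $r=1$.

We call $S$ an *attainable limit* if $S_{G_m}\to S$ in law for some triangle-free graphs $G_m$ whose number of edges tends to infinity. For such graphs, Theorem 3.1 of [5] states that
$$
\xi_{G_m}\xrightarrow{\rm law}Y\quad\Longrightarrow\quad S_{G_m}\xrightarrow{\rm law}\sqrt{1-r^2}\,Z+rY. \tag{2.1}
$$

Let $e_1,\dots,e_\ell\in\mathbb R^d$ be the vertices of a regular simplex, with $\langle e_i,e_j\rangle=\ell\mathbf 1\{i=j\}-1$. The vectors $\eta_v=e_{M_v}$ have mean zero and identity covariance, and
$$
\xi_G=\frac1{\sqrt{dn}}\sum_{uv\in E(G)}\langle\eta_u,\eta_v\rangle .
$$
For $a$ in the compact space $\overline{\mathbb N}=\{1,2,\dots\}\cup\{\infty\}$, define
$$
P_a=\frac{|\eta_1+\dots+\eta_a|^2}{ad}\ \ (a<\infty),\qquad P_\infty=\frac{\chi^2_d}{d},
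$$
$$
Y_a=\sqrt{P_a}\,Z,\qquad S_a^*=\sqrt{1-r^2+r^2P_a}\;Z .
$$
Thus $dP_a$ is Pearson's statistic for $a$ observations in $\ell$ equally likely cells. By the multivariate CLT and (2.1), the graphs $K_{a,m}$ attain $S_a^*$ as $m\to\infty$, and the graphs $K_{m,m}$ attain $S^*_\infty$. The variable $Y_\infty$ has the standardized variance-gamma law of [5]. Every moment of $P_a$ is bounded in $a$, so $a\mapsto\mathbb Ef(S_a^*)$ is continuous on $\overline{\mathbb N}$ for every continuous $f$ of polynomial growth.

Let $\mathcal C$ be the class of $C^2$ functions $f:\mathbb R\to\mathbb R$ such that $f''$ is convex and has polynomial growth. It contains $|x|^p$ for $p\ge3$, the functions $(x-t)_+^3$, and all polynomials of degree at most three. It is stable under affine changes of variable and Gaussian convolution. The first lemma is classical; see Eaton [7] and Pinelis [16].

**Lemma 2.1.** *Let $f\in\mathcal C$ and $x,b\in\mathbb R$. Then $s\mapsto\mathbb Ef(x+\sqrt sZ)$ is convex on $[0,\infty)$. If $\varepsilon$ is a uniform random sign, then $\mathbb Ef(x+b\varepsilon)\le\mathbb Ef(x+bZ)$.*

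*Proof.* The derivative of $g(s)=\mathbb Ef(x+\sqrt s\,\varepsilon)$ is $\frac12\mathbb Ef''(x+\sqrt s\,U)$, with $U$ uniform on $[-1,1]$. It is nondecreasing because $f''$ is convex, so $g$ is convex. Both claims follow from $\mathbb Ef(x+\sqrt sZ)=\mathbb Eg(sZ^2)$, the second by Jensen's inequality. ∎

Let $\gamma_v$ be i.i.d. $N(0,I_d)$ vectors. A *Gaussian chaos on $G$* is a variable
$$
\Gamma=\frac1{\sqrt d}\sum_{uv\in E(G)}c_{uv}\langle\gamma_u,\gamma_v\rangle,\qquad c_{uv}\in\mathbb R,\quad\sum c_{uv}^2=1 .
$$
The next lemma adapts to such variables the symmetrization of Zykov [21] and of Motzkin and Straus [12].

**Lemma 2.2.** *Let $\Gamma$ be a Gaussian chaos on $G$, and let $f\in\mathcal C$ or $f(x)=e^{tx}$. There is a Gaussian chaos $\Gamma^*$ on a complete subgraph of $G$ such that $\mathbb Ef(\Gamma)\le\mathbb Ef(\Gamma^*)$. In particular, if $G$ is triangle-free, then $\mathbb Ef(\Gamma)\le\mathbb Ef(Y_\infty)$.*

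*Proof.* Discard the edges of weight zero and then the isolated vertices. If the remaining graph is not complete, pick two nonadjacent vertices $u,v$ and write
$$
\Gamma=\langle\gamma_u,L_u\rangle+\langle\gamma_v,L_v\rangle+R,
$$
where $L_u,L_v,R$ depend on neither $\gamma_u$ nor $\gamma_v$. Let $\alpha=\sum_wc_{uw}^2$, $\beta=\sum_wc_{vw}^2$ and $\theta=\alpha/(\alpha+\beta)\in(0,1)$. The variables
$$
\Gamma'=\theta^{-1/2}\langle\gamma_u,L_u\rangle+R,\qquad \Gamma''=(1-\theta)^{-1/2}\langle\gamma_v,L_v\rangle+R
$$
are Gaussian chaoses on $G-v$ and $G-u$, because their squared weights still sum to one.

Given the other vectors, $\Gamma,\Gamma',\Gamma''$ are normal with mean $R$ and respective variances
$$
|L_u|^2+|L_v|^2,\qquad |L_u|^2/\theta,\qquad |L_v|^2/(1-\theta).
$$
The first is the average of the other two with weights $\theta$ and $1-\theta$. The map $s\mapsto\mathbb Ef(x+\sqrt sZ)$ is convex, by Lemma 2.1 or, for exponentials, by direct computation. Therefore
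$$
\mathbb Ef(\Gamma)\le\theta\,\mathbb Ef(\Gamma')+(1-\theta)\,\mathbb Ef(\Gamma''),
$$
and we conclude by induction on the number of vertices. In a triangle-free graph the process ends with a single edge, whose chaos has the law of $Y_\infty$. ∎

## 3 Main result

**Theorem 3.1.** *Fix $\ell\ge2$ and a margin satisfying Condition 1. For every attainable limit $S$, there is a probability vector $(w_a)_{a\in\overline{\mathbb N}}$ such that*
$$
\mathbb Ef(S)\le\sum_aw_a\,\mathbb Ef(S_a^*)\quad\text{for all }f\in\mathcal C, \tag{3.1}
$$
$$
|\varphi_S(t)|\le\sum_aw_a\,\varphi_{S_a^*}(t)\quad\text{for all }t\in\mathbb R. \tag{3.2}
$$
*Consequently,*
$$
\mathbb E|S|^p\le\max_a\mathbb E|S_a^*|^p\quad(p>2),\qquad \mathbb E|S|^p\ge\min_a\mathbb E|S_a^*|^p\quad(0<p<2), \tag{3.3}
$$
*and no atom of $S$ has mass larger than $\ell!/\ell^\ell$.*

**Remark 3.1.** The bounds (3.3) are attained, since every $S_a^*$ is attainable. When $r=1$, the bound on atoms is attained by $K_{\ell,m}$. For $\ell=2$, this is the second example of [5].

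**Remark 3.2.** Steps 1–3 below separate the vertices of very large degree from the others. For $\ell=2$, a decomposition of this kind is due to Bhattacharya, Das, Mukherjee and Mukherjee [2]. We give a direct argument for all $\ell$.

*Proof of Theorem 3.1.* Let $S_{G_m}\to S$. The variables $\xi_{G_m}$ have mean zero and variance one, so we may assume that they converge in law to some $Y$. By (2.1) and the stability properties of $\mathcal C$, it suffices to prove (3.1) and (3.2) with $Y,Y_a$ in place of $S,S_a^*$. We mostly omit the index $m$.

*Step 1: a gap in the degrees.* Rank the vertices by decreasing degree. The vertex of rank $j$ has degree at most $2n/j$. Put $k_i=s^{5^i}$ for $0\le i\le s$, where the integer $s$ tends to infinity so slowly that $k_s^2=o(n)$. One of the $s$ blocks of ranks $(k_i,k_{i+1}]$ has total degree at most $2n/s$. For this block, let $k=k_i$ and let $H$ consist of the first $k$ vertices.

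Delete the edges that touch the block and the edges inside $H$, and then the isolated vertices. Only $o(n)$ edges are lost. The summands of $\xi_G$ are orthogonal, so $\xi_G$ changes by $o(1)$ in $L^2$. We may thus assume that $G$ has at most $2n$ vertices, that $H$ spans no edge, and that
$$
|H|\le k,\qquad k\to\infty,\qquad \deg v\le 3n/k^5\quad(v\notin H). \tag{3.4}
$$

*Step 2: Gaussian replacement.* Replace $\eta_v$ by $\gamma_v$ for each $v\notin H$, one vertex at a time. The sum is affine in the vector being replaced. Its coefficient is $(dn)^{-1/2}$ times a sum of $\deg v$ independent centred vectors, and so has third absolute moment $O((\deg v/n)^{3/2})$. The vectors $\eta_v$ and $\gamma_v$ have the same mean and covariance. By Taylor's formula and (3.4), the characteristic function at a fixed $t$ changes in total by
$$
O\Big(\sum_{v\notin H}(\deg v/n)^{3/2}\Big)=O(k^{-5/2}).
$$

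*Step 3: factorization.* Let $\mathbf A$ be the adjacency matrix of $G-H$. For $v\notin H$, let $a_v$ be its number of neighbours in $H$, and let $b_v$ be the sum of their vectors $\eta_h$. Write $b^{(j)}$ for the vector formed by the $j$th coordinates of the $b_v$, and put $\theta=t/\sqrt{dn}$. Given the labels on $H$, the new sum has characteristic function
$$
\prod_{j=1}^d\det(I-\mathrm i\theta\mathbf A)^{-1/2}\exp\Big(-\frac{\theta^2}2\,b^{(j)\top}(I-\mathrm i\theta\mathbf A)^{-1}b^{(j)}\Big).
$$
The inverse matrix has operator norm at most one. Replacing it by $I$ therefore changes each exponent by at most $|\theta|^3|b^{(j)}|\,|\mathbf Ab^{(j)}|$. The entries of $b^{(j)}$ are at most $k\sqrt d$ in absolute value, so (3.4) gives
$$
|b^{(j)}|^2\le2dk^2n,\qquad |\mathbf Ab^{(j)}|^2\le dk^2\sum_{v\notin H}(\deg v)^2\le 6dn^2k^{-3}.
$$
The change is thus $O(k^{-1/2})$. By Lévy's continuity theorem,
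$$
\zeta_m:=\sqrt V\,Z+\sqrt{w}\,\Gamma\xrightarrow{\rm law}Y,\qquad V=\frac1{dn}\sum_{v\notin H}|b_v|^2 .
$$
Here $w$ is the proportion of edges lying in $G-H$, and $\Gamma$ is the Gaussian chaos on $G-H$ with equal weights, independent of $(V,Z)$. The second term is omitted if $w=0$.

*Step 4: comparison.* Take $P_\infty$ independent of $V$. The variable
$$
V+wP_\infty=\sum_{v:\,a_v\ge1}\frac{a_v}n\cdot\frac{|b_v|^2}{a_vd}+wP_\infty
$$
is a convex combination of variables distributed as the $P_a$. Let $w_a^{(m)}$ be the total weight given to the index $a$. Apply Lemma 2.2 to $\Gamma$, and then use the convexity in Lemma 2.1. For $f\in\mathcal C$, this gives
$$
\mathbb Ef(\zeta_m)\le\mathbb Ef\big(\sqrt{V+wP_\infty}\,Z\big)\le\sum_aw_a^{(m)}\,\mathbb Ef(Y_a). \tag{3.5}
$$

Next, let $\lambda_i$ be the eigenvalues of $\mathbf A/\sqrt{wn}$, so that $\sum\lambda_i^2=2$. Neighbourhoods in a triangle-free graph span no edge, so each row sum of $\mathbf A^2$ is at most $wn$. Hence $\lambda_i^2\le1$, which is Nosal's inequality [14]. Since $1+x\lambda_i^2\ge(1+x)^{\lambda_i^2}$ for $x\ge0$,
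$$
|\varphi_\Gamma(t)|=\prod_i(1+t^2\lambda_i^2/d)^{-d/4}\le(1+t^2/d)^{-d/2}=\mathbb Ee^{-t^2P_\infty/2}.
$$
By convexity of the exponential,
$$
|\varphi_{\zeta_m}(t)|\le\mathbb Ee^{-t^2(V+wP_\infty)/2}\le\sum_aw_a^{(m)}\varphi_{Y_a}(t). \tag{3.6}
$$

Along a subsequence, $w^{(m)}$ converges weakly on $\overline{\mathbb N}$. Taking $f(x)=x^{2j}$ in (3.5) shows that every moment of $\zeta_m$ is bounded. We may therefore pass to the limit in (3.5) and (3.6), which proves (3.1) and (3.2).

*Step 5: moments and atoms.* For $p\ge3$, (3.3) follows from (3.1). Taking $f(x)=\pm x^2$ gives $\mathbb ES^2=1$. The cases $0<p<2$ and $2<p<3$ then follow from (3.2) and formula (A.1) of the Appendix.

Finally, by (3.2),
$$
\mathbb P(S=x)=\lim_{T\to\infty}\frac1{2T}\int_{-T}^Te^{-\mathrm itx}\varphi_S(t)\,dt\le\sum_aw_a\mathbb P(S_a^*=0)\le\sup_a\mathbb P(P_a=0).
$$
The probability $\mathbb P(P_a=0)$ vanishes unless $a=j\ell$ for an integer $j\ge1$, in which case it equals $(j\ell)!/(j!^\ell\ell^{j\ell})$. Increasing $j$ by one multiplies this number by $\prod_{i=1}^\ell\frac{j\ell+i}{(j+1)\ell}\le1$. The maximum is thus at $j=1$. ∎

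## 4 Examples

Theorem 3.1 reduces the problem to the choice of one parameter $a$. The outcome depends on the number of labels.

### 4.1 First example: two labels

When $\ell=2$, the $\eta_v$ are independent uniform signs $\varepsilon_v$, and $Y_\infty$ has the law of $Z_1Z_2$. We allow arbitrary real weights and consider
$$
Q=\sum_{uv\in E(G)}c_{uv}\varepsilon_u\varepsilon_v,\qquad\sum c_{uv}^2=1. \tag{4.1}
$$
The choice $c_{uv}=n^{-1/2}$ gives $Q=\xi_G$.

**Theorem 4.1.** *If $G$ is triangle-free, then*
$$
\mathbb Ef(Q)\le\mathbb Ef(Z_1Z_2)\quad\text{for all }f\in\mathcal C. \tag{4.2}
$$
*In particular, $\mathbb E|Q|^p\le(\mathbb E|Z|^p)^2$ for $p\ge3$. These bounds are best possible. Moreover, with the supremum taken over all triangle-free graphs and all weights,*
$$
1\le\frac{\sup\mathbb P(Q>x)}{\mathbb P(Z_1Z_2>x)}\le\frac{2e^3}9+o(1),\qquad x\to\infty .
$$

**Remark 4.1.** If $G$ contains a triangle, then $\mathbb E\xi_G^3>0$, so (4.2) fails for $f(x)=x^3$. Thus $\xi_G$ satisfies (4.2) exactly when the $D_{uv}$ are triplewise independent. Also, (2.1) and (4.2) show that for $\ell=2$ and any margin satisfying Condition 1, every attainable limit satisfies $\mathbb Ef(S)\le\mathbb Ef(S_\infty^*)$ for $f\in\mathcal C$.

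*Proof.* The variable $Q$ is affine in each sign. By Lemma 2.1, replacing the signs one at a time by standard normal variables can only increase $\mathbb Ef(Q)$. Lemma 2.2 then gives (4.2). Sharpness and the lower bound on the tail come from $K_{m,m}$.

For the upper bound on the tail, we use the device of Eaton and Pinelis [16]. By (4.2),
$$
\mathbb P(Q>x)\le\tfrac1{27}\,\mathbb E(Q-x+3)_+^3\le\tfrac1{27}\,\mathbb E(Z_1Z_2-x+3)_+^3 .
$$
The density of $Z_1Z_2$ is $K_0(|y|)/\pi$, where $K_0$ is the modified Bessel function. It is asymptotic to $e^{-y}/\sqrt{2\pi y}$ as $y\to\infty$. Hence the last expectation is asymptotic to $6e^3\,\mathbb P(Z_1Z_2>x)$. ∎

For limit laws, we can treat every order $p>0$. Let $p_0\approx1.847$ be the solution in $(0,2)$ of $\mathbb E|Z|^p=2^{p/2-1}$.

**Theorem 4.2.** *Let $\ell=2$ and take the Bernoulli margin. Among attainable limits $S$:*

1. *for $p>2$, the maximum of $\mathbb E|S|^p$ is $(\mathbb E|Z|^p)^2$, attained by $K_{m,m}$;*
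2. *for $p_0\le p<2$, the minimum of $\mathbb E|S|^p$ is $(\mathbb E|Z|^p)^2$, attained by $K_{m,m}$;*
3. *for $0<p\le p_0$, the minimum of $\mathbb E|S|^p$ is $2^{p/2-1}\,\mathbb E|Z|^p$, attained by $K_{2,m}$.*

*Proof.* Haagerup [10] proved that if $\sum c_i^2=1$, then $\mathbb E|\sum c_i\varepsilon_i|^p$ is at most $\mathbb E|Z|^p$ for $p>2$, at least $\mathbb E|Z|^p$ for $p_0\le p<2$, and at least $2^{p/2-1}$ for $0<p\le p_0$. For finite $a$,
$$
\mathbb E|Y_a|^p=\mathbb E|Z|^p\cdot\mathbb E\big|a^{-1/2}(\varepsilon_1+\dots+\varepsilon_a)\big|^p .
$$
The first two bounds are reached in the limit $a\to\infty$, and the third at $a=2$. Now apply (3.3). ∎

### 4.2 Second example: three or more labels

For $\ell\ge3$, define
$$
\rho=\frac{2(\ell-1)\log(\ell-1)}{\ell(\ell-2)}=\frac{\log d}{\sinh(\log d)}\in(0,1).
$$

**Theorem 4.3.** *Let $\ell\ge3$, and fix a margin satisfying Condition 1 with $r\neq0$. Then*
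$$
\lim_{x\to\infty}\frac1x\log\sup_{S\ \mathrm{attainable}}\mathbb P(S>x)=-\frac{\sqrt{\rho d}}{|r|}. \tag{4.3}
$$
*For finite samples and the Bernoulli margin,*
$$
\lim_{x\to\infty}\frac1x\log\sup_{G\ \text{triangle-free}}\mathbb P(\xi_G>x)=-\rho\sqrt d. \tag{4.4}
$$

**Remark 4.2.** The variance-gamma law $Y_\infty$ has tail rate $\sqrt d$. For the Bernoulli margin there are thus three distinct rates, $\sqrt d>\sqrt{\rho d}>\rho\sqrt d$. They belong to the example of [5], to the envelope of all limits, and to the envelope of all finite samples. As $\ell\to\infty$, the first grows like $\sqrt\ell$ and the second only like $\sqrt{2\log\ell}$.

*Proof.* The number $\ell\rho$ is the critical inverse temperature of the Curie–Weiss–Potts model. The description of the equilibrium states at this temperature, due to Ellis and Wang [8] (see [6] for the entropy form), says that every probability vector $\pi$ on $\{1,\dots,\ell\}$ satisfies
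$$
\sum_i\pi_i\log(\ell\pi_i)\ge\frac\rho2\Big(\ell\sum_i\pi_i^2-1\Big)=\frac\rho2\Big|\sum_i\pi_ie_i\Big|^2, \tag{4.5}
$$
with equality at $\pi^*=(d/\ell,\,1/(d\ell),\dots,1/(d\ell))$. By the Gibbs variational formula, for $b\in\mathbb R^d$,
$$
\log\mathbb Ee^{\langle b,\eta_1\rangle}=\max_\pi\sum_i\pi_i\big(\langle b,e_i\rangle-\log(\ell\pi_i)\big)\le\frac{|b|^2}{2\rho}. \tag{4.6}
$$

*Upper bounds.* By (4.6), replacing any $\eta_v$ by $\gamma_v/\sqrt\rho$ can only increase $\mathbb Ee^{t\xi_G}$. Do this at every vertex and apply Lemma 2.2. For triangle-free $G$ and $|t|<\rho\sqrt d$, we get
$$
\mathbb Ee^{t\xi_G}\le\mathbb Ee^{tY_\infty/\rho}=\Big(1-\frac{t^2}{\rho^2d}\Big)^{-d/2}.
$$
For finite $a$, the variable $Y_a$ has the law of $\langle\gamma_0,\eta_1+\dots+\eta_a\rangle/\sqrt{ad}$. Conditioning on $\gamma_0$ and using (4.6) gives
$$
\mathbb Ee^{tY_a}\le\Big(1-\frac{t^2}{\rho d}\Big)^{-d/2},\qquad |t|<\sqrt{\rho d},
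$$
and this also holds for $a=\infty$. Summing (3.1) over the even powers, we find that every attainable $S$ satisfies
$$
\mathbb E\cosh(tS)\le e^{t^2/2}\Big(1-\frac{r^2t^2}{\rho d}\Big)^{-d/2},\qquad |rt|<\sqrt{\rho d}.
$$
Markov's inequality gives the upper bounds in (4.3) and (4.4).

*Lower bounds.* Let $\bar e=\sum_i\pi_i^*e_i$ and $\tau=|\bar e|^2>0$. Round $\pi^*$, within $O(1/a)$, to a probability vector with entries in $a^{-1}\mathbb Z$. By Stirling's formula and the equality case of (4.5), a sample of $a$ labels has this empirical law with probability $\exp(-a\rho\tau/2+O(\log a))$. On that event, $\eta_1+\dots+\eta_a=a\bar e+O(1)$ and $P_a=a\tau/d+O(1)$.

Choose $a=\lceil x\sqrt{d/\rho}/\tau\rceil$. Then
$$
\mathbb P(Y_a>x)\ge\exp\Big(-\frac{a\rho\tau}2-\frac{x^2d}{2a\tau}+o(x)\Big)=\exp\big(-x\sqrt{\rho d}+o(x)\big).
$$
Since $\mathbb P(S_a^*>|r|x)\ge\mathbb P(Y_a>x)$, this proves (4.3).

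For $G=K_{a,a}$, impose the same empirical law on both sides. This event has probability $\exp(-a\rho\tau+O(\log a))$, and on it $\xi_G=a\tau/\sqrt d+O(1)$. A suitable choice $a=x\sqrt d/\tau+O(1)$ proves (4.4). ∎

The fourth and sixth moments do not detect this effect, but higher moments do.

**Theorem 4.4.** *Let $\ell\ge3$ and take the Bernoulli margin. The variance-gamma limit maximizes $\mathbb E|S|^p$ among attainable limits for $p=4$ and $p=6$. It does not do so for any*
$$
p>7+\frac{15}{\ell-2}.
$$

*Proof.* By (3.3), we must compare $\mathbb EP_a^{p/2}$ with $\mathbb EP_\infty^{p/2}$. Write $P_a=1+\frac2{ad}\sum_{i<j}\langle\eta_i,\eta_j\rangle$ and use
$$
\mathbb E\langle\eta_1,\eta_2\rangle^2=d,\qquad\mathbb E\langle\eta_1,\eta_2\rangle^3=d(d-1),\qquad\mathbb E\big[\langle\eta_1,\eta_2\rangle\langle\eta_2,\eta_3\rangle\langle\eta_3,\eta_1\rangle\big]=d.
$$
All other products of at most three terms have mean zero. We obtain
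$$
\mathbb EP_\infty^2-\mathbb EP_a^2=\frac2{ad}>0,\qquad\mathbb EP_\infty^3-\mathbb EP_a^3=\frac{(2d+28)a+4d-20}{a^2d^2}>0,
$$
which proves the first claim.

Now let $p>7$ and $g(x)=|x|^p$ on $\mathbb R^d$. This function is $C^7$, with derivatives of polynomial growth. Define
$$
\mathcal D_k=\mathbb E\langle\eta_1,\nabla\rangle^k-\mathbb E\langle\gamma_1,\nabla\rangle^k,\qquad W_j=a^{-1/2}\Big(\sum_{i<j}\eta_i+\sum_{j<i\le a}\gamma_i\Big).
$$
Replacing the summands one at a time and using Taylor's formula gives
$$
\mathbb Eg\Big(\frac{\eta_1+\dots+\eta_a}{\sqrt a}\Big)-\mathbb Eg(\gamma_1)=\sum_{j=1}^a\Big(\frac{\mathbb E\mathcal D_3g(W_j)}{6a^{3/2}}+\frac{\mathbb E\mathcal D_4g(W_j)}{24a^2}\Big)+O(a^{-3/2}). \tag{4.7}
$$
Mixed sums such as $W_j$, with one or two summands omitted, converge in law to $\gamma_1$ with bounded moments, uniformly in the indices. The function $\mathcal D_3g$ is odd, so its mean under any centred Gaussian law is zero. A second replacement argument therefore gives, uniformly in $j$,
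$$
\mathbb E\mathcal D_3g(W_j)=\frac{j-1}{6a^{3/2}}\,\mathbb E\mathcal D_3^2g(\gamma_1)+o(a^{-1/2}).
$$
Hence (4.7) equals $a^{-1}\big(\frac1{24}\mathbb E\mathcal D_4g(\gamma_1)+\frac1{72}\mathbb E\mathcal D_3^2g(\gamma_1)\big)+o(a^{-1})$.

Since $g$ is radial, these operators can be averaged over rotations. A homogeneous operator $q(\nabla)$ of order $2j$ then becomes $\big(\mathbb Eq(\gamma_1)/\mathbb E|\gamma_1|^{2j}\big)\Delta^j$. For $\mathcal D_4$, the numerator is $3d^2-3d(d+2)=-6d$. For $\mathcal D_3^2$, it is
$$
\mathbb E\big[9d^2\langle\eta_1,\eta_2\rangle+6\langle\eta_1,\eta_2\rangle^3\big]=6d(d-1).
$$
The denominators are $d(d+2)$ and $d(d+2)(d+4)$. By the heat equation and homogeneity, $\mathbb E\Delta^jg(\gamma_1)=p(p-2)\cdots(p-2j+2)\,\mathbb Eg(\gamma_1)$. Thus
$$
\frac{\mathbb E|Y_a|^p}{\mathbb E|Y_\infty|^p}=1+\frac{p(p-2)\big[(d-1)(p-4)-3(d+4)\big]}{12(d+2)(d+4)\,a}+o(a^{-1}).
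$$
The bracket is positive exactly when $p>7+15/(\ell-2)$. ∎

**Remark 4.3.** We do not know whether the variance-gamma limit is extremal throughout the range $2<p\le7+15/(\ell-2)$.

## 5 The general case: graphs with larger cliques

We return to $\ell=2$ and allow triangles, so that the variables are only pairwise independent. The complete $\omega$-partite graph with parts of size $m\to\infty$ gives the following limit, with convergence of all moments:
$$
T_\omega=\binom\omega2^{-1/2}\sum_{1\le i<j\le\omega}Z_iZ_j\ \overset{\rm law}=\ \frac{(\omega-1)Z_1^2-Z_2^2-\dots-Z_\omega^2}{\sqrt{2\omega(\omega-1)}} .
$$
These laws run from the variance-gamma law of [5], at $\omega=2$, to the chi-squared law $(Z^2-1)/\sqrt2$ of [1], as $\omega\to\infty$.

**Theorem 5.1.** *Let $\omega\ge2$, let $G$ have no clique on $\omega+1$ vertices, and let $Q$ be as in (4.1). If $\omega\ne3$, then $\mathbb Ef(Q)\le\mathbb Ef(T_\omega)$ for every even $f\in\mathcal C$. For all $\omega\ge2$ and $p\ge3$,*
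$$
\|Q\|_p\le\begin{cases}\|T_2\|_p,&\text{if }\omega=3\text{ and }p<4,\\ \|T_\omega\|_p,&\text{otherwise},\end{cases}
$$
*and these constants are best possible. Without any restriction on $G$, the best constant for $p\ge3$ is $\|Z^2-1\|_p/\sqrt2$.*

**Remark 5.1.** The exception cannot be removed. The proof shows that $\|T_3\|_p<\|T_2\|_p$ for $3\le p<4$, so in this range the bipartite Turán graph beats the tripartite one.

*Proof.* Apply Lemmas 2.1 and 2.2 as in Theorem 4.1, and diagonalize the resulting quadratic form, which has at most $\omega$ variables and zero trace. For $f\in\mathcal C$ this gives $\mathbb Ef(Q)\le\max_{\lambda\in\Lambda}J(\lambda)$, where
$$
J(\lambda)=\mathbb Ef(X_\lambda),\qquad X_\lambda=\sum_{i=1}^\omega\lambda_iZ_i^2,\qquad\Lambda=\Big\{\lambda\in\mathbb R^\omega:\sum\lambda_i=0,\ \sum\lambda_i^2=\tfrac12\Big\}.
$$
It remains to find this maximum. Indeed, sharpness then follows from complete multipartite graphs, and the last assertion follows by letting $\omega\to\infty$. The case $\omega=2$ is immediate.

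Steps 1–3 treat $\omega\ge4$. The variational argument in Step 1 follows the approach of Székely and Bakirov [19] to Gaussian quadratic forms.

*Step 1: the shape of a maximizer.* Let $f\in\mathcal C$ be even. By replacing $f(x)$ with $\mathbb Ef(x+\delta Z)+\delta x^4$ and letting $\delta\downarrow0$ at the end, we may assume that $f$ is smooth, that its derivatives have polynomial growth, and that $f^{(4)}>0$.

Let $\mathcal E,\mathcal E_1,\mathcal E_2,\mathcal E_3$ be independent $\chi^2_2$ variables. Here and below, newly introduced chi-squared variables are independent of $X_\lambda$. Put
$$
g_\lambda(s)=\mathbb Ef'(X_\lambda+s\mathcal E).
$$
By (A.2), $\partial_iJ(\lambda)=g_\lambda(\lambda_i)$. At a maximizer $\lambda$, there are therefore Lagrange multipliers $\alpha,\beta$ such that every $\lambda_i$ is a zero of
$$
\Psi(s)=g_\lambda(s)-\alpha-\beta s .
$$
Since $\Psi'''(s)=\mathbb E[\mathcal E^3f^{(4)}(X_\lambda+s\mathcal E)]>0$, the function $\Psi'$ is strictly convex, and $\Psi$ has at most three zeros.

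Suppose that $\lambda_i=\lambda_j=s$ with $i\ne j$. The direction that increases $\lambda_i$ and decreases $\lambda_j$ at unit speed is tangent to $\Lambda$. The second-order condition in this direction gives
$$
2\beta\ge\mathbb E\big[(Z_i^2-Z_j^2)^2f''(X_\lambda)\big]=4\,\mathbb Ef''(X_\lambda+s\chi^2_4)=2g_\lambda'(s),
$$
where we used polar coordinates for $(Z_i,Z_j)$ and (A.2). So $\Psi'\le0$ at every repeated value of $\lambda$.

By Rolle's theorem and strict convexity, $\Psi'$ is positive at one at least of any two zeros of $\Psi$. If there are three zeros, it is positive at both outer ones. Two possibilities remain. Either $\lambda$ takes two values, one of them only once, and then $X_\lambda$ has the law of $\pm T_\omega$, as required. Or, up to order,
$$
\lambda=(x,y,\dots,y,z),\qquad x<y<z. \tag{5.1}
$$

*Step 2: a curve through the points (5.1).* Parametrize these points by
$$
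x=u-h,\qquad y=-\frac{2u}{\omega-2},\qquad z=u+h,
$$
where $h=h(u)>0$ is determined by $\sum\lambda_i^2=\frac12$. Since $J(-\lambda)=J(\lambda)$, we may assume $u\ge0$. We will show that $dJ/du>0$ whenever $u>0$ and $x<y<z$. This rules out every point (5.1) as a maximizer, including the one with $u=0$.

We have $dJ/du=x'g_\lambda(x)-2g_\lambda(y)+z'g_\lambda(z)$. By the two constraints, this combination of three values vanishes on affine functions. It is thus a multiple of the second divided difference $g_\lambda[x,y,z]$. Comparing the coefficients of $g_\lambda(y)$ and using (A.3) twice, we get
$$
\frac{dJ}{du}=2(y-x)(z-y)\,g_\lambda[x,y,z]=8(y-x)(z-y)\,\mathbb Ef'''(U),
$$
where $U=X_\lambda+x\mathcal E_1+y\mathcal E_2+z\mathcal E_3$. Take independent $B_1,B_2\sim\chi^2_3$ and $B_3\sim\chi^2_\omega$, and put $B_\pm=B_1\pm B_2$. Then
$$
U\overset{\rm law}=hB_-+u\Big(B_+-\frac{2B_3}{\omega-2}\Big).
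$$

*Step 3: positivity of $\mathbb Ef'''(U)$ for $u>0$.* The joint density of $(B_-,B_+)$ at $(b,s)$ is proportional to $(s^2-b^2)^{1/2}e^{-s/2}$ on $s>|b|$. Condition on $|B_-|=b>0$. The sign of $B_-$ is then uniform and independent of $B_+$. The density of $B_+$ with respect to the $\chi^2_4$ law is proportional to $(1-b^2/s^2)_+^{1/2}$, which is nondecreasing and not constant. So $B_+$ is strictly stochastically larger than $\chi^2_4$.

The function $\psi(s)=\frac12\big(f'''(hb+us)+f'''(-hb+us)\big)$ is odd and strictly increasing. Hence
$$
\mathbb E\big[f'''(U)\,\big|\,|B_-|=b\big]>\mathbb E\psi(2N),\qquad N=\frac{\chi^2_4}2-\frac{B_3}{\omega-2},
$$
with independent terms in $N$. It now suffices to show that the density $q$ of $N$ satisfies $q(t)\ge q(-t)$ for $t\ge0$.

Put $\kappa=\omega/2\ge2$, and let $R_\kappa$ be a gamma variable with shape $\kappa$ and mean one. The two terms of $N$ have densities proportional to $se^{-s}$ and $(se^{-s})^{\kappa-1}$. Thus, for some constant $c>0$,
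$$
q(t)=c\,e^{-t}\,\mathbb E(R_\kappa+t)_+,\qquad t\in\mathbb R.
$$
A standard gamma process $(\mathcal G_s)$ satisfies $\mathbb E[\mathcal G_2/2\mid\mathcal G_\kappa]=\mathcal G_\kappa/\kappa$. Jensen's inequality therefore gives, for $t\ge0$,
$$
\mathbb E(R_\kappa-t)_+\le\mathbb E(R_2-t)_+=(1+t)e^{-2t}.
$$
So $q(-t)\le c(1+t)e^{-t}=q(t)$. This completes the case $\omega\ge4$.

*Step 4: the case $\omega=3$.* Here $\Lambda$ is the circle $\lambda_j=3^{-1/2}\cos(\vartheta+2\pi j/3)$. The law of $X_\lambda$ depends only on $b=8\lambda_1\lambda_2\lambda_3=2\cdot3^{-3/2}\cos3\vartheta$, because its characteristic function is
$$
\varphi_b(t)=(1+t^2+\mathrm ibt^3)^{-1/2}.
$$
The value $b=0$ gives $T_2$, and the extreme values of $b$ give $\pm T_3$. The second and fourth moments equal $1$ and $9$ for every $b$. Let $m_p(b)=\mathbb E|X_\lambda|^p$, which is an even function of $b$.

With $\nu=\arctan\big(bt^3/(1+t^2)\big)$, we have
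$$
\operatorname{Re}\varphi_b(t)=(1+t^2)^{-1/2}(\cos\nu)^{1/2}\cos(\nu/2).
$$
For $t\neq0$, this is strictly decreasing in $|b|$. By (A.1), $m_p(b)$ is strictly decreasing in $|b|$ for $2<p<4$, and increasing in $|b|$ for $4<p<6$. It is constant for $p=4$.

For $p\ge6$, note that $\partial_b^2\varphi_b(t)=\frac34(\mathrm it)^6\varphi_b(t)^5$. Let $N_s$ be a sum of five independent variables with characteristic function $\varphi_s$. Apply Taylor's formula in $b$ and Fourier inversion to smooth compactly supported test functions, and pass to $f(x)=|x|^p$ by truncation and mollification. For $b\ge0$, this gives
$$
m_p(b)+m_p(-b)-2m_p(0)=\frac34\int_{-b}^b(b-|s|)\,\mathbb Ef^{(6)}(N_s)\,ds .
$$
Since $f^{(6)}\ge0$, the right side is nondecreasing in $b$. So $T_3$ is again extremal. ∎

**Remark 5.2.** The restriction $p\ge3$ in Theorems 4.1 and 5.1 comes from Lemma 2.1. Theorem 4.2 covers $2<p<3$ for limits of triangle-free graphs. We have not proved the corresponding bound for finite graphs.

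## A Three standard identities

Let $j\ge0$ be an integer, let $2j<p<2j+2$, and suppose that $\mathbb E|X|^p<\infty$. Then
$$
\mathbb E|X|^p=(-1)^{j+1}c_p\int_0^\infty\Big(\operatorname{Re}\varphi_X(t)-\sum_{i=0}^j\frac{(-1)^i\,\mathbb EX^{2i}}{(2i)!}\,t^{2i}\Big)\frac{dt}{t^{p+1}}, \tag{A.1}
$$
where $c_p>0$ depends only on $p$. For constant $X$, this follows by scaling. The general case follows from Tonelli's theorem, since the Taylor remainder of the cosine has constant sign.

Let $g$ be a smooth function whose derivatives have polynomial growth. Comparing chi-squared densities gives
$$
\mathbb E\big[\chi^2_k\,g(\chi^2_k)\big]=k\,\mathbb Eg(\chi^2_{k+2}). \tag{A.2}
$$
If $\mathcal E_1,\mathcal E_2$ are independent $\chi^2_2$ variables and $x,y\in\mathbb R$, then
$$
\mathbb Eg(x\mathcal E_1)-\mathbb Eg(y\mathcal E_1)=2(x-y)\,\mathbb Eg'(x\mathcal E_1+y\mathcal E_2). \tag{A.3}
$$
For $g(s)=e^{\mathrm its}$, this follows from $\varphi_{\mathcal E_1}(t)=(1-2\mathrm it)^{-1}$. It extends to general $g$ by Fourier inversion and truncation.

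## References

[1] B. Avanzi, G. Boglioni Beaulieu, P. Lafaye de Micheaux, F. Ouimet and B. Wong (2021). A counterexample to the existence of a general central limit theorem for pairwise independent identically distributed random variables. *J. Math. Anal. Appl.* 499, 124982.

[2] B. B. Bhattacharya, S. Das, S. Mukherjee and S. Mukherjee (2024). Fluctuations of quadratic chaos. *Comm. Math. Phys.* 405.

[3] B. B. Bhattacharya, P. Diaconis and S. Mukherjee (2017). Universal limit theorems in graph coloring problems with connections to extremal combinatorics. *Ann. Appl. Probab.* 27, 337–394.

[4] B. B. Bhattacharya, X. Fang and H. Yan (2022). Normal approximation and fourth moment theorems for monochromatic triangles. *Random Structures Algorithms* 60, 25–53.

[5] G. Boglioni Beaulieu, P. Lafaye de Micheaux and F. Ouimet (2021). Counterexamples to the classical central limit theorem for triplewise independent random variables having a common arbitrary margin. *Depend. Model.* 9, 424–438.

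[6] M. Costeniuc, R. S. Ellis and H. Touchette (2005). Complete analysis of phase transitions and ensemble equivalence for the Curie–Weiss–Potts model. *J. Math. Phys.* 46, 063301.

[7] M. L. Eaton (1970). A note on symmetric Bernoulli random variables. *Ann. Math. Statist.* 41, 1223–1226.

[8] R. S. Ellis and K. Wang (1990). Limit theorems for the empirical vector of the Curie–Weiss–Potts model. *Stochastic Process. Appl.* 35, 59–79.

[9] A. Galatan (2026). Sharp moment comparisons for Gaussian chaoses. arXiv:2612.29892.

[10] U. Haagerup (1981). The best constants in the Khintchine inequality. *Studia Math.* 70, 231–283.

[11] M. R. Kantorovitz (2007). An example of a stationary, triplewise independent triangular array for which the CLT fails. *Statist. Probab. Lett.* 77, 539–542.

[12] T. S. Motzkin and E. G. Straus (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 533–540.

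[13] V. Nikiforov (2002). Some inequalities for the largest eigenvalue of a graph. *Combin. Probab. Comput.* 11, 179–189.

[14] E. Nosal (1970). *Eigenvalues of Graphs*. Master's thesis, University of Calgary.

[15] A. Panda and K. Barman (2026). Variance gamma approximation to sums of triplewise independent random variables. arXiv:2607.04730.

[16] I. Pinelis (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.* 22, 357–368.

[17] A. R. Pruss (1998). A bounded $N$-tuplewise independent and identically distributed counterexample to the CLT. *Probab. Theory Related Fields* 111, 323–332.

[18] M. Raič (2025). A completion of counterexamples to the classical central limit theorem for triplewise independent and identically distributed random variables. *Statist. Probab. Lett.*, 110508.

[19] G. J. Székely and N. K. Bakirov (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126, 184–202.

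[20] M. Veraar (2008). A note on optimal probability lower bounds for centered random variables. arXiv:0803.0727.

[21] A. A. Zykov (1949). On some properties of linear complexes. *Mat. Sbornik N.S.* 24(66), 163–188.
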